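# Value-Consistent State-Action Abstractions for Two or More Tasks Can Require Tower-Type Size

Claude

*Autonomous unpublished manuscript*

Abel et al. (2020) extend their value-loss guarantees to hierarchies under two assumptions, which they expect well-chosen abstractions to meet. The first, *value consistency*, asks that every abstract policy have nearly the same value in the abstract model as one level below, at every state. We determine what this costs in the worst case.

Suppose one abstraction must preserve value and be value consistent, both to a small error $\varepsilon$, for $k\ge2$ tasks with values in $[0,1]$. If transition densities are at most $C\ge4$ and the discount is $\gamma\ge1/2$, the number of abstract states required can be a tower of twos of height $\Omega(kC/\varepsilon^2)$. Height $O(kC/\varepsilon^2)+\log^*\frac1{1-\gamma}$ always suffices, however large the MDP is (Section A).

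We also show that their depth-$n$ bound $n(\kappa+\ell)$ can fail for every $n\ge3$. Under its hypotheses the exact worst case is $n\ell+n(n-1)\kappa$, for small enough $\kappa$ and $\ell$ (Section A.1).

## A Proofs

We begin with the setting.

**Definition 1** (Smooth $k$-Task MDP): *A $k$-task MDP has finite state and action sets $\mathcal S,\mathcal A$, transitions $T$, discount $\gamma$, and rewards $R_1,\dots,R_k\ge0$ whose optimal values satisfy $V_j^*\le1$. It is $C$-smooth if $T(s'\mid s,a)\le C\mu(s')$ for all $s,a,s'$ and some distribution $\mu$ of full support.*

Smoothness is a standard concentrability condition (Munos, 2003).

A state abstraction $\phi$ partitions $\mathcal S$ into abstract states, or *blocks*. A $\phi$-relative option $o$ starts in one block and follows a stationary, possibly stochastic, policy $\pi_o$ until it leaves that block. Let $\mathcal O_\phi$ be a finite set of such options, with at least one per block. An abstract policy $\pi$ selects one option per block, and so induces a ground policy $\pi^\Downarrow$. The value loss for task $j$ is

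$$L_j(\phi,\mathcal O_\phi)=\min_\pi\|V_j^*-V_j^{\pi^\Downarrow}\|_\infty .$$

Given weights $w\ge0$ that sum to one on each block, the *averaged model* of Abel et al. is

$$T_\phi(B'\mid B,o)=\sum_{s\in B}w(s)\,T(B'\mid s,\pi_o(s)),\qquad R_{\phi,j}(B,o)=\sum_{s\in B}w(s)\,R_j(s,\pi_o(s)).$$

We write $\bar V_j^\pi$ for the value of $\pi$ in this model, viewed as a function on $\mathcal S$ that is constant on blocks.

**Definition 2** (Faithful Pair): *A pair $(\phi,\mathcal O_\phi)$ is $\varepsilon$-faithful if, for some weights $w$ and every task $j$:*

1. *(value preservation) $L_j(\phi,\mathcal O_\phi)\le\varepsilon$;*
2. *(value consistency) $\|V_j^{\pi^\Downarrow}-\bar V_j^\pi\|_\infty\le\varepsilon$ for every abstract policy $\pi$.*

*Let $N(k,C,\gamma,\varepsilon)$ be the least $N$ such that every $C$-smooth $k$-task MDP with discount $\gamma$ has an $\varepsilon$-faithful pair with at most $N$ blocks.*

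The second condition is Assumption 1 of Abel et al. for a single level.

**Remark 1.** *Value preservation alone needs only one block. For one task, both conditions can be met with $\lceil1/(\varepsilon(1-\gamma))\rceil$ blocks.*

*Proof.* For the first claim, use the $k$ optimal policies as options. The second is the usual aggregation bound (Tsitsiklis and Van Roy, 1996). Keep only an optimal policy, and bin $V^*$ into intervals of length $\varepsilon(1-\gamma)$. The two Bellman equations give $\|V^*-\bar V\|_\infty\le\varepsilon(1-\gamma)+\gamma\|V^*-\bar V\|_\infty$. □

A second task can force a second option into each block. Consistency must then hold for every way of combining these options, and splitting a block to repair one combination creates new ones.

Let $\mathrm{twr}(0)=1$, $\mathrm{twr}(i+1)=2^{\mathrm{twr}(i)}$ and $\mathrm{twr}(x)=\mathrm{twr}(\lfloor x\rfloor)$. Let $\log^*x$ be the least integer $i\ge0$ with $\mathrm{twr}(i)\ge x$.

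**Theorem 1.** *(Main Result) There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for all $k\ge2$, $C\ge4$, $\gamma\in[1/2,1)$ and $0<\varepsilon\le\varepsilon_0$,*

$$\mathrm{twr}\!\left(\frac{c_1kC}{\varepsilon^2}\right)\ \le\ N(k,C,\gamma,\varepsilon)\ \le\ \mathrm{twr}\!\left(\frac{c_2kC}{\varepsilon^2}+\log^*\frac1{1-\gamma}\right).\tag{1}$$

*The upper bound is achieved with zero value loss and $k$ options per block. The lower bound holds for goal-reaching tasks with $k$ actions, even if value consistency is weakened to*

$$|V_1^{\pi^\Downarrow}(s)-V_1^{\pi^\Downarrow}(s')|\le2\varepsilon\quad\text{for all abstract }\pi\text{ and all }s,s'\text{ with }\phi(s)=\phi(s').\tag{2}$$

Condition (2) mentions no abstract model, so the lower bound applies to every method of building one. The heights in (1) agree up to a constant factor whenever $1/(1-\gamma)\le\mathrm{twr}(kC/\varepsilon^2)$. Letting $C$ grow shows that without smoothness there is no bound independent of $|\mathcal S|$, even for two tasks.

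Most earlier analyses bound the error of a given abstraction (Ravindran and Barto, 2004; Abel et al., 2016). Lobel and Parr (2024) tighten one such bound for $\phi$-relative options. Hutter (2014) obtains sizes independent of $|\mathcal S|$ when only optimal values must be preserved.

Our proof passes through a total-variation form of the approximately homogeneous partitions of Dean et al. (1997) and Even-Dar and Mansour (2003).

**Definition 3** (Lumpable Partition): *Let $K_1,\dots,K_k$ be Markov kernels on a finite set, and let $P$ be a partition of that set. A $P$-set is a union of blocks of $P$. We call $P$ $\delta$-lumpable if $|K_a(s,W)-K_a(s',W)|\le\delta$ for every $a$, every $P$-set $W$, and all $s,s'$ in a common block.*

The closest results come from graph regularity. Gowers (1997) showed that Szemerédi partitions can have tower size, and Fox and Lovász (2017) found the height $\Theta(\varepsilon^{-2})$ for one version. Garbe and Hladký (2024) proved a lower bound of height $\Omega(\varepsilon^{-1/3})$ when only degrees must be regular. These notions tolerate exceptional vertices, whereas Definition 3 tolerates none. This makes lower bounds easier and upper bounds harder.

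Each inequality in (1) follows from one lemma about lumpability and one reduction. The first lemma borrows Gowers's exponentially growing levels and the frozen random walk of Fox and Lovász.

**Lemma 1.** *For integers $k,q\ge1$ and $h\ge2$, there are a finite set $X$, kernels with $K_a(x,y)\le2q/|X|$, and a map $\mathrm{mark}:X\to\{0,\dots,256\}$ with the following property. If $P$ separates different marks and is $\delta$-lumpable for some $\delta<1/(8h)$, then $|P|\ge\mathrm{twr}(kq\lfloor h^2/2\rfloor)$.*

*Proof.* Let $b=\lfloor h^2/2\rfloor$, $m=kqb$ and $X_0=\{1,\dots,256\}$.

Given $X_i$, split it into pairs, and consider the functions $X_i\to\{\pm1\}$ that take opposite values on each pair. Let $X_{i+1}$ be a set of $2^{|X_i|/16}$ such functions, any two of which differ on at least a quarter of $X_i$. Greedy selection finds this set, because by Hoeffding's inequality each choice excludes at most a fraction $e^{-|X_i|/16}$ of the candidates. The numbers $z_i=|X_i|/32$ satisfy $z_0=8$ and $z_{i+1}=2^{2z_i-5}\ge2^{z_i}$. Hence $|X_m|\ge\mathrm{twr}(m)$.

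Let $X=\mathbb Z_q\times X_0\times\dots\times X_m$, and call the first coordinate the *layer*. The mark of a state is $x_0$ in layer $0$, and is $0$ elsewhere. Partition $\{0,\dots,m-1\}$ into sets $I_{c,a}$ of size $b$, for $c\in\mathbb Z_q$ and $1\le a\le k$, so that all members of $I_{c,a}$ are congruent to $c$ modulo $q$.

From $x=(c+1,x_0,\dots,x_m)$, kernel $K_a$ moves to $(c,y_0,\dots,y_m)$, where $y$ has density $1+Y(y)/h$ with respect to the uniform distribution. Here $Y$ is the endpoint of a walk that starts at zero, takes the steps $x_{i+1}(y_i)$ for $i\in I_{c,a}$ in increasing order, and freezes on reaching $\pm h$.

For uniform $y$ the steps are independent fair signs. Thus $\mathbb EY=0$ and $|Y|\le h$, so $K_a$ is a kernel bounded by $2q/|X|$. Also $\mathbb EY^2\le b$, so the walk freezes with probability at most $1/2$. Given $y_i$, every step other than step $i$ contributes mean zero. Therefore

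$$\mathbb E[Y\mid y_i]=p_i\,x_{i+1}(y_i)\qquad(i\in I_{c,a}),\tag{3}$$

where $p_i\ge1/2$ is the probability of not freezing before step $i$. This probability does not depend on $x$.

For $z\in X_i$, let $W_{i,z}$ be the set of states in layer $i\bmod q$ with $x_i=z$. We show by induction on $i$ that each $W_{i,z}$ is a $P$-set. The case $i=m$ proves the lemma.

*(Base Case)* The sets $W_{0,z}$ are level sets of the mark.

*(Inductive Case)* Assume the claim for some $i<m$. Let $x$ lie in layer $i+1$, and let $x'$ share its block. Layer $i$ is a $P$-set that is entered with probability one from layer $i+1$ and with probability zero from any other layer. So $x'$ is also in layer $i+1$.

Suppose $x_{i+1}\ne x'_{i+1}$. By the pairing, at least an eighth of all $z\in X_i$ have $x_{i+1}(z)=1$ and $x'_{i+1}(z)=-1$. Let $W$ be the union of the corresponding $W_{i,z}$, and choose $a$ with $i\in I_{i\bmod q,\,a}$. By (3),

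$$K_a(x,W)-K_a(x',W)\ge\frac18\cdot\frac{2p_i}{h}\ge\frac1{8h}.$$

This contradicts lumpability, so $x_{i+1}=x'_{i+1}$. □

· · · · ·

*Proof.* $\big(N\ge\mathrm{twr}(c_1kC/\varepsilon^2)\big)$

Let $\varepsilon\le2^{-25}$ and $\alpha=2^{-12}$. Apply Lemma 1 with $h=\lfloor2^{-24}/\varepsilon\rfloor$ and $q=\lfloor C\rfloor$. Put $d(x)=\frac14+\mathrm{mark}(x)/1024\in[\frac14,\frac12]$.

The MDP has states $X\cup\{0,1\}^k\cup\{\bot\}$ and actions $1,\dots,k$.

- At $x\in X$, action $a$ follows $K_a$ with probability $\alpha$. Otherwise it moves to a random $g\in\{0,1\}^k$ with independent bits, where $\Pr(g_a=1)=\frac12+d(x)$ and the other bits are fair.
- From $g$ and from $\bot$, every action leads to $\bot$.
- Task $j$ pays $g_j$ at state $g$, and nothing elsewhere.

All values lie in $[0,1]$. Let $\mu$ spread masses $\frac14,\frac12,\frac14$ uniformly over $X$, the cube and $\bot$. The density ratios on these parts are at most $8\alpha q$, $4$ and $4$, so the MDP is $C$-smooth.

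For any ground policy $\sigma$ and any $x\in X$,

$$Q_j^\sigma(x,a)=\gamma(1-\alpha)\left(\tfrac12+d(x)\mathbb 1[a=j]\right)+\gamma\alpha\,(K_aV_j^\sigma)(x).\tag{4}$$

Consequently, for all $x,x'\in X$ and $a\ne j$,

$$Q_j^\sigma(x,j)-Q_j^\sigma(x',a)\ge\gamma\left(\tfrac{1-\alpha}4-\alpha\right)\ge\tfrac1{10}.\tag{5}$$

Now let $(\phi,\mathcal O_\phi)$ satisfy (2), with $L_j\le\varepsilon$ for all $j$. We check that $\phi$, restricted to $X$, meets the hypotheses of Lemma 1.

*(Options)* Fix an abstract policy attaining $L_j$. Let $o_{B,j}$ be its option in block $B$, and let $\sigma$ be its ground policy. Applying (5) to an optimal policy gives, for $x\in X$,

$$\varepsilon\ge V_j^*(x)-\sum_a\sigma(a\mid x)Q_j^*(x,a)\ge\frac{1-\sigma(j\mid x)}{10}.$$

So $o_{B,j}$ takes action $j$ with probability at least $1-10\varepsilon$ throughout $B\cap X$.

From here on, $V$ and $Q$ denote the task-1 values of the ground policy under discussion. If an abstract policy uses $o_{B,a}$ in $B$, then for $x,x'\in B\cap X$,

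$$|V(x)-Q(x,a)|\le10\varepsilon,\qquad|Q(x,a)-Q(x',a)|\le22\varepsilon.\tag{6}$$

The second inequality follows from the first and (2).

*(Marks)* Take $a=1$. If $x,x'\in B\cap X$ had different marks, (4) would give

$$|Q(x,1)-Q(x',1)|\ge\gamma\big((1-\alpha)2^{-10}-\alpha\big)\ge2^{-12}>22\varepsilon,$$

contrary to (6). So $\phi$ separates marks. For any policy using $o_{B,a}$ in $B$, (4) and (6) now give

$$|(K_aV)(x)-(K_aV)(x')|\le44\varepsilon/\alpha.\tag{7}$$

*(Lumpability)* Fix $a$ and $x,x'\in B\cap X$. For each block $B'$ meeting $X$, let $D(B')=K_a(x,B'\cap X)-K_a(x',B'\cap X)$. These numbers sum to zero, and we must bound $\tau=\sum_{B'}\max\{D(B'),0\}$.

Exchanging $x$ and $x'$ if necessary, assume that $D(B)\ge0$ if $a=1$, and that $D(B)\le0$ if $a\ne1$. Let $a'=\max\{a,2\}$. Consider the abstract policy that uses $o_{B,a}$ in $B$. In every other block $B'$ it uses $o_{B',1}$ if $D(B')>0$, and $o_{B',a'}$ otherwise.

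All blocks with $D>0$ then use the option for task $1$, and all blocks with $D<0$ use the option for task $a'\ne1$. By (5) and (6), every value of $V$ on $X$ in the former blocks exceeds every such value in the latter by at least $\frac1{10}-20\varepsilon\ge\frac1{11}$.

Let $v(B')$ be the midpoint of the range of $V$ on $B'\cap X$. By (2) it is within $\varepsilon$ of $V$ there. Hence

$$(K_aV)(x)-(K_aV)(x')\ge\sum_{B'}D(B')v(B')-2\varepsilon\ge\frac\tau{11}-2\varepsilon.$$

With (7), this gives $\tau\le11(2+44/\alpha)\varepsilon<2^{21}\varepsilon\le1/(8h)$. By Lemma 1, $\phi$ has at least $\mathrm{twr}(kq\lfloor h^2/2\rfloor)$ blocks. □

· · · · ·

For the upper bound we need a regularity lemma with no exceptional states. Splitting off a few badly behaved states creates new $P$-sets, which can make other states behave badly. We control this cascade by refining different states to different depths, with geometrically less mass at each further depth.

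Below, $L^1$ and $L^2$ norms are taken with respect to $\mu$, and $\mathbb E_P$ is conditional expectation given the partition $P$.

**Lemma 2.** *Let $K_1,\dots,K_k$ be Markov kernels on a finite set with $K_a(s,s')\le C\mu(s')$, and let $0<\delta\le1$. Every partition $P_0$ has a $\delta$-lumpable refinement with at most $\mathrm{twr}\big(O(kC/\delta^2)+\log^*|P_0|\big)$ blocks.*

*Proof.* Set

$$\theta=\frac\delta8,\qquad\Lambda=\frac{kC}{\theta^2},\qquad m=\lceil\log_{16}\Lambda\rceil,\qquad J=\lceil23\Lambda\rceil,\qquad\xi=\frac\theta{2(m+1)}.$$

Let $\rho_{s,a}=K_a(s,\cdot)/\mu(\cdot)$, so that $\|\rho_{s,a}\|_2^2\le C$.

For a partition $Z$, let $\Phi(Z)$ refine $Z$ by the values $\lfloor K_a(s,W)/\xi\rfloor$, over all $a$ and all $Z$-sets $W$. If $Z'$ refines $Z$, then $\Phi(Z')$ refines $\Phi(Z)$. Also,

$$|\Phi(Z)|\le|Z|(1+1/\xi)^{k2^{|Z|}},\tag{8}$$

$$\|\mathbb E_Z(\rho_{s,a}-\rho_{s',a})\|_1\le2\xi\quad\text{whenever }s,s'\text{ share a block of }\Phi(Z).\tag{9}$$

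*(Assigning Ranks)* Fix any partition $Z$, and write $f^t_{s,a}=\mathbb E_{\Phi^t(Z)}\rho_{s,a}$. For $1\le t\le J+m$, define

$$e_t(s)=\sum_a\|f^t_{s,a}-f^{t-1}_{s,a}\|_2^2,$$

and put $e_t=0$ for larger $t$. Martingale increments are orthogonal, so $\sum_te_t(s)\le kC$. The functions $F_t=\sum_{d\ge0}4^{-d}e_{t+d}$ therefore satisfy $F_t\le kC$ and $\sum_{t\ge1}F_t\le\frac43kC$.

For $x\ge0$ we have $\sum_{j\ge0}16^j\,\mathbb 1[x>16^j]\le\frac{16}{15}x$. It follows that

$$\sum_{t=1}^J\sum_{j\ge0}16^{j+1}\mu\big(F_{t+j}>16^j\theta^2\big)\le16\cdot\frac{16}{15}\cdot\frac43\,\Lambda\le J.$$

Choose an offset $t_0\in\{1,\dots,J\}$ whose inner sum is at most one, and define

$$\mathrm{rk}(s)=\min\{j\ge0:F_{t_0+j}(s)\le16^j\theta^2\}.$$

Every rank is at most $m$, since $16^m\theta^2\ge kC$. The choice of $t_0$ gives $\mu(\mathrm{rk}\ge u)\le16^{-u}$ for all $u\ge0$. For a state $s$ of rank $j$ and any $a$, two applications of Cauchy–Schwarz give

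$$\begin{aligned}\sum_{u=j}^m\int_{\mathrm{rk}\ge u}\big|f^{t_0+u}_{s,a}-f^{t_0+u-1}_{s,a}\big|\,d\mu&\le\sum_{d\ge0}4^{-j-d}\sqrt{e_{t_0+j+d}(s)}\\&\le4^{-j}\sqrt{\tfrac43F_{t_0+j}(s)}\ \le\ \tfrac32\theta.\end{aligned}\tag{10}$$

*(Stabilizing)* The ranks need not be constant on the blocks of any $\Phi^t(Z)$, so splitting by rank may expose new differences between states. We iterate until it exposes almost none, in the manner of Alon et al. (2000).

Let $Z_0=P_0$. Let $Z_{p+1}$ refine $Z_p$ by the ranks computed from $Z_p$. The potential

$$\Psi(Z)=\sum_{t=0}^{J+m}\sum_a\sum_s\mu(s)\,\|\mathbb E_{\Phi^t(Z)}\rho_{s,a}\|_2^2$$

lies in $[0,(J+m+1)kC]$. It is nondecreasing along $Z_0,Z_1,\dots$, by the monotonicity of $\Phi$. So some $p\le\Lambda^{O(1)}$ satisfies

$$\Psi(Z_{p+1})-\Psi(Z_p)\le\frac{\theta^3}{C(m+1)}.$$

From now on $Z=Z_p$, and $f$, $t_0$ and $\mathrm{rk}$ are those computed from $Z$. Put

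$$\tilde f^t_{s,a}=\mathbb E_{\Phi^t(Z_{p+1})}\rho_{s,a},\qquad\Delta(s)=\max_a\sum_{i=0}^m\|\tilde f^{t_0+i}_{s,a}-f^{t_0+i}_{s,a}\|_1 .$$

By Cauchy–Schwarz and Pythagoras, $\int\Delta^2d\mu\le\theta^3/C$. Hence the set $U=\{\Delta>\theta\}$ has $\mu(U)\le\theta/C$.

*(Forming the Partition)* Let $P$ consist of the nonempty sets $\{\mathrm{rk}=i\}\cap B$, for $0\le i\le m$ and $B\in\Phi^{t_0+i}(Z)$. Let $W$ be a $P$-set, and put $W_i=W\cap\{\mathrm{rk}=i\}$. Each $W_i$ is a $\Phi^{t_0+i}(Z_{p+1})$-set, so

$$K_a(s,W)=\sum_{i=0}^m\int_{W_i}\tilde f^{t_0+i}_{s,a}\,d\mu .$$

Suppose $s\notin U$ has rank $j$. Replacing $\tilde f$ by $f$ changes this sum by at most $\theta$. Telescoping the terms with $i\ge j$ and using (10), we obtain

$$\Big|K_a(s,W)-\sum_{i=0}^m\int_{W_i}f^{\,t_0+\min(i,\,j-1)}_{s,a}\,d\mu\Big|\le\tfrac52\theta.\tag{11}$$

Let $s'\notin U$ lie in the same block of $P$ as $s$. Then $s'$ also has rank $j$, and the two states share a block of $\Phi^{t+1}(Z)$ for every $t\le t_0+j-1$. By (9), their sums in (11) differ by at most $2\xi(m+1)=\theta$. Therefore

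$$|K_a(s,W)-K_a(s',W)|\le6\theta.\tag{12}$$

*(Removing the Exceptions)* Let $P'$ consist of the nonempty sets $B\setminus U$ for $B\in P$, and $B\cap U$ for $B\in\Phi(P)$. This partition refines $P_0$.

Every $P'$-set agrees outside $U$ with some $P$-set $W$. Passing to $W$ changes each transition probability by at most $C\mu(U)\le\theta$. Two states in a block of $P'$ have probabilities of entering $W$ that differ by at most $6\theta$ if they are outside $U$, by (12), and by at most $\xi$ if they are inside $U$. So $P'$ is lumpable with error $8\theta=\delta$.

*(Counting Blocks)* We have

$$|Z|\le|P_0|(m+1)^p,\qquad|P|\le(m+1)|\Phi^{J+m}(Z)|,\qquad|P'|\le2|\Phi(P)|.$$

By (8), one application of $\Phi$ turns a size bound $y\ge k+1+1/\xi$ into one that is at most triply exponential in $y$. Since $k$, $1/\xi$ and $p$ are at most $\Lambda^{O(1)}$, we get $\log^*|P'|\le\log^*|P_0|+O(\Lambda)$. □

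· · · · ·

*Proof.* $\big(N\le\mathrm{twr}(c_2kC/\varepsilon^2+\log^*\frac1{1-\gamma})\big)$

A direct simulation argument would need $\delta$ of order $\varepsilon(1-\gamma)$, which would multiply the height by $(1-\gamma)^{-2}$. We avoid this with a preliminary weak regularity step in the style of Frieze and Kannan (1999).

Let $\pi_a$ be a deterministic optimal policy for task $a$. Put

$$K_a(s,\cdot)=T(\cdot\mid s,\pi_a(s)),\qquad r_{j,a}(s)=R_j(s,\pi_a(s))\in[0,1],\qquad\beta=\frac{\varepsilon(1-\gamma)}{16kC}.$$

*(Initial Partition)* We construct $P_0$ so that every $r_{j,a}$ varies by at most $\beta$ on each block, and

$$\|(I-\mathbb E_{P_0})K_af\|_2\le\beta\quad\text{for all }a\text{ and all }f:\mathcal S\to[0,1].\tag{13}$$

Start by binning the rewards, which gives at most $(1+1/\beta)^{k^2}$ blocks. While some $a$ and $f$ violate (13) for the current partition $Z$, refine $Z$ by $\lfloor2K_af/\beta\rfloor$ to obtain $Z'$. Then $\|(I-\mathbb E_{Z'})K_af\|_2\le\beta/2$, so

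$$\|(\mathbb E_{Z'}-\mathbb E_Z)K_af\|_2^2\ge\tfrac34\beta^2.$$

Since $\|f\|_2\le1$, the sum $\sum_a\|\mathbb E_ZK_a\|_{\mathrm{HS}}^2$ of squared Hilbert–Schmidt norms on $L^2(\mu)$ rises by at least $\frac34\beta^2$. This sum never exceeds $\sum_{a,s}\mu(s)\|\rho_{s,a}\|_2^2\le kC$. So there are $O(kC/\beta^2)$ rounds, each multiplying the number of blocks by at most $1+2/\beta$. In particular,

$$\log^*|P_0|\le\log^*\tfrac1{1-\gamma}+O(kC/\varepsilon^2).$$

*(The Abstraction)* Let $\phi$ be the $(\varepsilon/4)$-lumpable refinement $P$ of $P_0$ given by Lemma 2. It has the required size. It also satisfies (13), because that property survives refinement.

In each block take the $k$ options that follow $\pi_1,\dots,\pi_k$. Then $L_j=0$ for every $j$. Let $w$ be $\mu$ conditioned on each block.

*(Consistency)* Fix a task $j$ and an abstract policy. Let $r$, $K$ and $V$ be its ground reward, kernel and value, and let $\bar V=\mathbb E_P(r+\gamma K\bar V)$ be its abstract value. Put $e=\|V-\bar V\|_\infty$, so that $0\le\bar V\le1+e$. Define the residual

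$$u=r+\gamma K\bar V-\bar V=(I-\mathbb E_P)(r+\gamma K\bar V).$$

On each block, $u$ coincides with one of the $k$ functions $(I-\mathbb E_P)(r_{j,a}+\gamma K_a\bar V)$. The function $\bar V/(1+e)$ is a convex combination of indicators of $P$-sets. Lumpability and (13) therefore give, respectively,

$$\|u\|_\infty\le(1+e)(\beta+\varepsilon/4),\qquad\|u\|_1\le2k\beta(1+e).$$

Now $V-\bar V=\sum_{t\ge0}\gamma^tK^tu$. For $t\ge1$, every row of $K^t$ is bounded by $C\mu$, so $\|K^tu\|_\infty\le C\|u\|_1$. Thus

$$e\le(1+e)\left(\beta+\frac\varepsilon4+\frac{2kC\beta}{1-\gamma}\right)\le(1+e)\,\frac\varepsilon2 .$$

Since $\varepsilon\le1$, this gives $e\le\varepsilon$, and Theorem 1 follows. □

### A.1 Hierarchical Analysis

A hierarchy $H_n$ starts from the ground MDP $M_0$. At level $i$ it takes a pair $(\phi_i,\mathcal O_{\phi,i})$ for $M_{i-1}$, and builds an MDP $M_i$ whose states are the blocks and whose actions are the options. Options above level one choose deterministically.

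A level-$i$ policy $\pi_i$ induces a policy $\pi_i^\downarrow$ one level down, and a ground policy $\pi_i^\Downarrow$. Values in $M_i$ are written $V_i$ and viewed as functions of the ground state. For a fixed task, let $\pi_i^\diamond$ attain

$$L(H_i)=\min_{\pi_i}\|V_0^*-V_0^{\pi_i^\Downarrow}\|_\infty .$$

The two assumptions of Abel et al. (2020) are as follows.

**Assumption 1.** *For $1\le i\le n$ and every $\pi_i$, we have $\|V_{i-1}^{\pi_i^\downarrow}-V_i^{\pi_i}\|_\infty\le\kappa$.*

**Assumption 2.** *For $1\le i<n$, some $\pi_{i+1}$ satisfies $\|V_i^{\pi_i^\diamond}-V_i^{\pi_{i+1}^\downarrow}\|_\infty\le\ell$.*

Summing Assumption 1 over levels gives

$$\|V_i^{\pi_i}-V_0^{\pi_i^\Downarrow}\|_\infty\le i\kappa.\tag{14}$$

It follows that adding levels does not avoid the tower.

**Corollary 1.** *In the lower-bound MDP of Theorem 1, suppose $H_n$ has value loss at most $\varepsilon$ for every task, and satisfies Assumption 1 for task $1$ with $n\kappa\le\varepsilon$. Then its top level has at least $\mathrm{twr}(c_1kC/\varepsilon^2)$ states, however the models $M_i$ are built.*

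*Proof.* Compose the state abstractions into one map $\phi$, and unroll each top-level option into a ground policy on its block. This gives a pair $(\phi,\mathcal O_\phi)$ representing the same ground policies as the top level. By (14) it satisfies (2), so Theorem 1 applies. □

We turn to the value loss of a hierarchy for a single task. Theorem 3 of Abel et al. asserts that the two assumptions give $L(H_n)\le n(\kappa+\ell)$. Their argument, which also uses $L(H_1)\le\ell$, is carried out for $n=2$. The bound is correct at that depth, but the dependence on depth is quadratic in general.

**Theorem 2.** *If $L(H_1)\le\ell$ and Assumptions 1 and 2 hold, then*

$$L(H_n)\le n\ell+n(n-1)\kappa.\tag{15}$$

*Conversely, let $n\ge2$, $\ell\ge0$ and $0<\lambda<\kappa$, with $(n^2+1)\kappa+n\ell\le1$. For every $\gamma\in[0,1)$, some MDP with values in $[0,1]$ has a hierarchy of averaged models that meets these hypotheses, has each $\pi_i^\diamond$ unique, and satisfies*

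$$L(H_n)=n\ell+n(n-1)\kappa-(n-1)\lambda.$$

*For $n\ge3$ and small $\lambda$, this exceeds $n(\kappa+\ell)$.*

*Proof. (Upper Bound)* Take $\pi_{i+1}$ from Assumption 2, and apply (14) to both $\pi_i^\diamond$ and $\pi_{i+1}^\downarrow$. Their ground values differ by at most $\ell+2i\kappa$. So $L(H_{i+1})\le L(H_i)+\ell+2i\kappa$, and summing gives (15).

*(Construction)* Let $g_1=\ell$ and $g_{j+1}=g_j+\ell+2j\kappa-\lambda$. The ground states are $x\in\{0,1\}^n$, and every action is a self-loop. The actions are $*$, $a_1,\dots,a_n$ and $b_1,\dots,b_n$, with costs

$$c_*(x)=0,\qquad c_{a_j}(x)=g_j,\qquad c_{b_j}(x)=g_j+\lambda-2\kappa\sum_{t<j}x_t .$$

Action $p$ has reward $(1-\gamma)v_p(x)$, where $v_p(x)=1-\kappa\sum_tx_t-c_p(x)$. The costs are nonnegative and $v_p\in[0,1]$. Thus $*$ is optimal, and repeating $p$ at $x$ has value $v_p(x)$ and loses exactly $c_p(x)$.

Level $i$ forgets the bit $x_i$ and puts all weight on $x_i=1$. In each block it keeps, for every $j\ge i$, one option that always selects $a_j$ and one that always selects $b_j$. We give these options the same names. In the averaged model $M_i$, repeating $p$ has value $v_p(1,\dots,1,x_{i+1},\dots,x_n)$.

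*(Assumption 1)* Flipping one bit changes each $v_p$ by exactly $\kappa$.

*(The Policies $\pi_i^\diamond$)* Using $a_i$ everywhere loses $g_i$ at every state. Any other level-$i$ policy uses, in some block, either $a_j$ with $j>i$ or $b_j$ with $j\ge i$. Consider the ground state of that block with $x_1=\dots=x_i=0$. The loss there is $g_j$ in the first case, and at least

$$g_j+\lambda-2\kappa\max\{0,j-1-i\}$$

in the second. Both exceed $g_i$, because $g_{t+1}-g_t$ is positive for $t\ge1$ and exceeds $2\kappa$ for $t\ge2$. So $\pi_i^\diamond$ is unique and $L(H_i)=g_i$. In particular $L(H_1)=\ell$.

*(Assumption 2)* When $x_1=\dots=x_i=1$, the cost of $b_{i+1}$ is $g_{i+1}+\lambda-2i\kappa=g_i+\ell$. Using $b_{i+1}$ everywhere is a level-$(i+1)$ policy, and its value in $M_i$ is therefore exactly $\ell$ below that of $\pi_i^\diamond$.

Finally, $L(H_n)=g_n=n\ell+n(n-1)\kappa-(n-1)\lambda$. □

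## B Scope of the Results

Theorem 1 is a worst-case statement, and we have not optimized its constants. Its lower bound uses both quantifiers in Assumption 1, over all abstract policies and over all ground states. We claim no lower bound for versions that average over states or test only selected policies. Nor do we show that the additive $\log^*$ term is necessary.

Under the quantifiers as stated, the expectation of Abel et al. about value consistency is correct for smooth MDPs: it can always be met, together with value preservation, at a size independent of $|\mathcal S|$. Once two tasks must be served, no choice of states, options or abstract model brings the worst-case size below a tower.

## References

David Abel, D. Ellis Hershkowitz, and Michael L. Littman. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.

David Abel, Nathan Umbanhowar, Khimya Khetarpal, Dilip Arumugam, Doina Precup, and Michael L. Littman. Value preserving state-action abstractions. In *AISTATS*, 2020.

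Noga Alon, Eldar Fischer, Michael Krivelevich, and Mario Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.

Thomas Dean, Robert Givan, and Sonia Leach. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *UAI*, 1997.

Eyal Even-Dar and Yishay Mansour. Approximate equivalence of Markov decision processes. In *COLT*, 2003.

Jacob Fox and László Miklós Lovász. A tight lower bound for Szemerédi's regularity lemma. *Combinatorica*, 2017.

Alan Frieze and Ravi Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

Frederik Garbe and Jan Hladký. A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023, 2024.

W. Timothy Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis*, 1997.

Marcus Hutter. Extreme state aggregation beyond MDPs. In *ALT*, 2014.

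Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

Rémi Munos. Error bounds for approximate policy iteration. In *ICML*, 2003.

Balaraman Ravindran and Andrew G. Barto. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. In *International Conference on Knowledge Based Computer Systems*, 2004.

John N. Tsitsiklis and Benjamin Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
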